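# On the geometric convergence of HMC with arbitrary splitting integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that HMC with a smooth potential on a compact connected Riemannian manifold converges geometrically for every reversible splitting integrator, every step size, every positive trajectory length and every non-trivial partial momentum refreshment. The integrator may contain backward steps. The $L^2$ convergence rate is at least a constant times $\sin^2\theta$, where $\theta$ is the mixing angle, and this order is in general optimal. On complete non-compact manifolds we prove geometric convergence when a radial update satisfying a drift condition is added, provided the forces grow sublinearly, or superlinearly along a Euclidean factor as in gauge–Higgs models. The main tool is a minimax construction of a numerical trajectory between two given points.

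## 1. Introduction

Kennedy and Yu [1] showed that HMC with partial momentum refreshment converges geometrically on compact Riemannian manifolds, and on certain non-compact ones once a radial update is added (see also [2]). They require that, with positive probability, a trajectory consists of a *single leapfrog step*; the same device appears in [3]. This leaves out the usual practice of taking a fixed number of steps, often with a higher-order integrator.

The closest results for longer trajectories have other restrictions.

- Lüscher [4, 5] treats general splitting integrators in lattice gauge theory, for steps below a threshold that depends on the action. In the example of [5] the proved range is about $\epsilon\le0.06$, while the simulations use $\epsilon=0.1$.
- Cancès, Legoll and Stoltz [6] prove irreducibility for leapfrog on a flat torus by minimizing an action.
- Durmus, Moulines and Saksman [7] use degree theory for leapfrog on Euclidean space, with full refreshment and Lipschitz forces. Their forces are sublinear or their trajectories short.

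Neither of the last two methods covers general integrators on curved manifolds. Splitting schemes of order above two, such as those of [8], must contain backward steps unless they use force gradients [9], and then the action has no minimum. A bound on the force, which drives the degree argument, does not suffice even on a sphere (Remark 3.1).

We remove all restrictions on the step size, the number of steps and the signs of the coefficients when the manifold is compact. Section 2 recalls Harris' theorem. In section 3 we construct connecting trajectories as saddle points and deduce a Doeblin condition. Section 4 proves convergence on compact manifolds (Theorem 4.1), finds its dependence on the mixing angle (Theorem 4.2), and removes Lüscher's threshold (Theorem 4.3). Section 5 treats non-compact manifolds under a growth condition on the forces. There we need a radial update, unlike the Euclidean results of [3, 7]. We make no claim about how the constants scale with the dimension.

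## 2. Harris' theorem

Markov kernels act on functions by $\mathcal Pf(x)=\int\mathcal P(x,dy)f(y)$, so in a product the leftmost step is performed first. Like [1, 4] we use the following theorem in the form given by Hairer and Mattingly [10].

**Theorem 2.1 (Harris).** Let $L\ge0$ be finite and measurable. Suppose that

$$\mathcal PL\le\gamma L+K \tag{1}$$

with $0\le\gamma<1$, and that

$$\mathcal P(x,\cdot)\ge\delta\,\nu\qquad\text{whenever }L(x)\le R_L, \tag{2}$$

where $R_L>2K/(1-\gamma)$, $\delta>0$ and $\nu$ is a probability measure. Then $\mathcal P$ has a unique invariant probability measure $\mu$, and for all $x$ and $t\in\mathbb N$

$$\|\mathcal P^t(x,\cdot)-\mu\|_{\rm TV}\le c_1\big(1+L(x)\big)e^{-c_2t}. \tag{3}$$

The constants $c_1,c_2>0$ depend only on $\gamma,K,\delta,R_L$.

It suffices that $\mathcal P$ satisfies (1) and $\mathcal P^2$ satisfies (2) on every sublevel set of $L$. Indeed, the theorem then applies to $\mathcal P^2$. Its invariant measure is $\mathcal P$-invariant by uniqueness, and the left side of (3) is non-increasing in $t$.

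## 3. The Doeblin condition for splitting integrators

### HMC with a splitting integrator

Let $\mathcal M$ be a complete connected Riemannian manifold without boundary, with dimension $D$ and distance $d$. Let $V\ge0$ be smooth, with compact sublevel sets and $e^{-V}$ integrable. We identify vectors with covectors and put $T=\frac12|p|^2$ and $H=V+T$. The target distributions are $\bar\mu\propto e^{-V}\mathrm{Vol}$ on $\mathcal M$ and $\mu\propto e^{-H}$ on $T^*\mathcal M$. A measurable orthonormal frame identifies $T^*\mathcal M$ with $\mathcal M\times\mathbb R^D$, and $\mu$ with the product of $\bar\mu$ and the standard Gaussian.

A *drift* $\sigma_T(a)$ is the geodesic flow for time $a$. A *kick* is a map $\sigma_W(q,p)=(q,p-\nabla W(q))$ with $W$ smooth. A *splitting integrator* is a map

$$\Phi=\sigma_{W_n}\circ\sigma_T(a_n)\circ\cdots\circ\sigma_{W_1}\circ\sigma_T(a_1)\circ\sigma_{W_0},\qquad a_j\ne0,\quad \tau\equiv\sum_ja_j>0. \tag{4}$$

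It describes the whole trajectory, whose length is $\tau$. We write $A=\sum_j|a_j|$. Any number of leapfrog, Omelyan, multiple time scale or exact force-gradient steps has this form.

Let $S_{\rm F}$ be the momentum flip. We call $\Phi$ *reversible* if $S_{\rm F}\circ\Phi$ is an involution, as it is when (4) is a palindrome. For such $\Phi$ the following kernels preserve $\mu$.

- $\mathcal P_{\rm MR}$ replaces $p$ by $p\cos\theta+\eta\sin\theta$, with $\eta$ standard Gaussian. We always assume $\sin\theta\neq0$.
- $\mathcal P_{\rm MD}$ moves $x$ to $\Phi(x)$ with probability $\min(1,e^{H(x)-H(\Phi(x))})$, and to $S_{\rm F}x$ otherwise.

The HMC kernel is $\mathcal P_{\rm HMC}=\mathcal P_{\rm MR}\mathcal P_{\rm MD}$.

**Definition 3.1.** $\Phi$ is *admissible* if its interior kicks $W_1,\dots,W_{n-1}$ all satisfy (A) or all satisfy (B).

**(A)** $|\nabla W_j(q)|/d(o,q)\to0$ as $q\to\infty$, for a fixed $o\in\mathcal M$.

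**(B)** $\mathcal M=\mathcal N\times\mathbb R^k$ is a Riemannian product with $\mathcal N$ compact (possibly a point). For some sign $\epsilon_j$ we have $\epsilon_j\,\phi\cdot\nabla_\phi W_j(u,\phi)/|\phi|^2\to\infty$ as $|\phi|\to\infty$, uniformly in $u\in\mathcal N$.

Condition (A) is vacuous if $\mathcal M$ is compact, and also for a single leapfrog step.

### Connecting trajectories

The next proposition is the core of the paper. Its proof uses broken geodesics [11], which Golé [12] adapted to compositions of twist maps, and a linking argument modelled on Rabinowitz's saddle point theorem [13]. The stability of minimax values under bounded perturbations is a familiar idea in symplectic topology [14]. The variable $z$ is needed only for case (B).

Let $\mathcal N$ be a compact connected Riemannian manifold without boundary, and let $a_j$ be as in (4). Let $Z$ be a Euclidean space, possibly $\{0\}$. Let $Q$ be a quadratic polynomial on $Z$ with non-singular Hessian and critical point $z_*$. Let $U_1,\dots,U_{n-1}$ be smooth bounded functions on $\mathcal N\times Z$ with bounded gradients, and put

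$$F=\sum_j\sup|\nabla_qU_j|,\qquad\Omega=\sum_j(\sup U_j-\inf U_j).$$

**Proposition 3.1.** For all $x,y\in\mathcal N$ there exist $z\in Z$ and a trajectory $x=q_0,q_1,\dots,q_n=y$ with drifts $a_j$ and interior kicks $U_j(\cdot,z)$, such that

$$\nabla Q(z)=\sum_j\nabla_zU_j(q_j,z), \tag{5}$$

and whose largest speed $s$ during the drifts satisfies

$$\tfrac12\tau s^2-AFs\le\frac{d(x,y)^2}{2\tau}+\Omega+Q(z_*)-Q(z). \tag{6}$$

In particular, if $Z=\{0\}$ then

$$s\le\frac{d(x,y)+2AF}{\tau}+\sqrt{\frac{2\Omega}{\tau}}. \tag{7}$$

*Proof.* By translating and adding constants we may assume $z_*=0$, $Q(0)=0$ and $\sup U_j=0$. Thus $0\le-\sum_jU_j\le\Omega$. Fix $\rho>0$ with $3\rho$ below the injectivity radius, and set

$$E=\frac{d(x,y)^2}{2\tau}+\Omega,\qquad\Gamma=\frac{8(E+1)}\rho.$$

We use the following inequality twice. Suppose $\sum h_i=\tau$ and $\sum|h_i|=A$, and let the non-negative numbers $s_i$ lie in $[s-f,s]$. Since $0\le s^2-s_i^2\le2fs$,

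$$\tfrac12\sum_ih_is_i^2\ge\tfrac12\tau s^2-Afs. \tag{8}$$

*Step 1: the action.* The partial sums $t_j=a_1+\dots+a_j$, $0\le j\le n$, cut $[\min t_j,\max t_j]$ into at most $n$ intervals. Divide each into $m$ equal cells, where $m$ will be large. The sequence $t_0,\dots,t_n$ refines to a walk from $0$ to $\tau$ that crosses one cell at each step. Let $h_1,\dots,h_N$ be its signed increments, and let the $j$th drift end at step $i_j$. Then

$$N\le n^2m,\qquad|h_i|\le A/m,\qquad\sum h_i=\tau,\qquad\sum|h_i|=A.$$

Put $x_0=x$, $x_N=y$ and $\ell_i=d(x_{i-1},x_i)$. Let $X\subseteq\mathcal N^{N-1}$ be the open set of paths $(x_1,\dots,x_{N-1})$ with all $\ell_i<3\rho$. On $X\times Z$, with the product metric, define the smooth function

$$S=\sum_{i=1}^N\frac{\ell_i^2}{2h_i}+Q(z)-\sum_{j=1}^{n-1}U_j(x_{i_j},z).$$

Let $v_i=h_i^{-1}\exp_{x_{i-1}}^{-1}x_i$, and let $v_i'$ be its parallel transport to $x_i$. For either sign of $h_i$ we have $\sigma_T(h_i)(x_{i-1},v_i)=(x_i,v_i')$. The first variation formula gives

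$$\nabla_{x_i}S=v_i'-v_{i+1}-\sum_{j:\,i_j=i}\nabla_qU_j(x_i,z). \tag{9}$$

A critical point of $S$ is therefore a trajectory, with $q_j=x_{i_j}$, that satisfies (5). Its speeds differ by at most $F$, and the first sum in $S$ equals $\frac12\sum h_i|v_i|^2$. By (8), inequality (6) follows once we find a critical point with $S\le E$.

*Step 2: long segments force a large gradient.* We claim that for $m$ large

$$S\le E\ \text{ and }\ |\nabla S|\le\Gamma\quad\Longrightarrow\quad\max_i\ell_i<\rho/2. \tag{10}$$

The bound on $\nabla_zS$ bounds $\nabla Q(z)$, and hence $z$. So $|Q(z)|\le C_1$ with $C_1$ independent of $m$. By (9) and the Cauchy–Schwarz inequality, any two speeds $|v_i|$ differ by at most $F+\Gamma\sqrt N$. With $s=\max|v_i|$, inequality (8) gives

$$\tfrac12\tau s^2-A(F+\Gamma\sqrt N)s\le E+C_1.$$

Hence $s=O(\sqrt m)$ and $\ell_i=|h_i||v_i|=O(m^{-1/2})$. Fix $m$ so that (10) holds and $A\,d(x,y)/(m\tau)\le\rho$.

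*Step 3: a disc of paths of low action.* Fix an orthonormal frame at $x$ and parallel transport it along the broken geodesic through $x_0,\dots,x_N$. Let $w_i\in\mathbb R^{\dim\mathcal N}$ be the components of $\exp^{-1}_{x_{i-1}}x_i$ in this frame. Each $w_i$ is continuous on $X$, and $|w_i|=\ell_i$. Let $I=\{i:h_i<0\}$. For prescribed values $w=(w_i)_{i\in I}$ with $|w_i|\le\rho$, we construct a path $\mathbf x(w)\in X$ that takes these values.

Two consecutive steps of opposite sign cross the same cell, so their increments cancel. Deleting them leaves another walk from $0$ to $\tau$ on the same cells. Repeat this, in a fixed order, until all remaining steps have the same sign, which is positive because $\tau>0$. Place the vertices of this monotone walk on a minimizing geodesic from $x$ to $y$, parametrized at constant speed by $[0,\tau]$. Its segments have length at most $\rho$, and their terms $\ell_i^2/2h_i$ sum to $d(x,y)^2/2\tau$.

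Now restore the deleted pairs in reverse order. Represent each pair by an excursion that leaves the relevant vertex along a geodesic segment and returns along the same segment. An excursion does not change the transported frame at the existing vertices. Its two segments have opposite components, so we can choose it to give its negative step the prescribed $w_i$. Its two terms $\ell_i^2/2h_i$ cancel. The resulting path depends continuously on $w$, has all $\ell_i\le\rho$, and satisfies

$$S(\mathbf x(w),z)\le E+Q(z).$$

Split $Z=Z^+\oplus Z^-$ into the positive and negative spectral subspaces of $Q$. Choose $r>0$ such that $Q(\zeta)\le-E-1$ for $\zeta\in Z^-$ with $|\zeta|=r$. Define

$$\mathbb D=\{(w,\zeta):\ |w_i|\le\rho\ (i\in I),\ \ \zeta\in Z^-,\ |\zeta|\le r\}.$$

Then $S(\mathbf x(w),\zeta)\le E$ on $\mathbb D$, and $S(\mathbf x(w),\zeta)\le-1$ where $|\zeta|=r$.

*Step 4: deformation.* Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Follow the vector field $-\beta(S)\nabla S$ from each point $(\mathbf x(w),\zeta)$.

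Along such a flow line $S\le E$. The total decrease of $S$, which is the integral of $|\nabla S|$ with respect to arc length, is at most $E+1$. By (10), the part of the line on which some $\ell_i\ge\rho/2$ has length at most $(E+1)/\Gamma=\rho/8$. Each $\ell_i$ is $2$-Lipschitz, so:

(a) every $\ell_i$ remains at most $5\rho/4$;

(b) if $\ell_i=\rho$ initially, then $\ell_i$ remains at least $3\rho/4$.

By (a) the path stays in a compact subset of $X$. Since also $|\dot z|=O(1+|z|)$, the flow line exists for all $t\ge0$.

Let $\Psi_t(w,\zeta)$ consist of the values of $(w_i)_{i\in I}$ and of the $Z^-$ component of $z$ at flow time $t$. This is a homotopy, and $\Psi_0$ is the identity on $\mathbb D$. It never vanishes on $\partial\mathbb D$: if $|w_i|=\rho$ we use (b), and if $|\zeta|=r$ the point does not move. By homotopy invariance of the Brouwer degree, $\Psi_t$ has a zero for every $t$ (trivially so if $\mathbb D$ is a point). There the backward segments have length zero and $z\in Z^+$, so $S\ge0$.

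The subsets of $\mathbb D$ on which $S\ge0$ at time $t$ are thus non-empty, compact and decreasing in $t$. A point of their intersection has $0\le S\le E$ for all time, so $\int_0^\infty|\nabla S|^2dt\le E$ along its flow line. Choose times at which $\nabla S\to0$. At these times $z$ is bounded, as in Step 2. By (a), a subsequence converges in $X\times Z$ to a critical point with $S\le E$. This proves (6), and (7) follows by solving the quadratic inequality. □

**Theorem 3.1.** Let $\Phi$ be admissible and $C\subseteq\mathcal M$ compact. There is $R<\infty$ such that for all $q,q'\in C$ we have $\Phi(q,p)=(q',p')$ for some momenta with $|p|,|p'|\le R$.

*Proof.* The outer kicks only shift $p$ and $p'$ by amounts bounded on $C$. It therefore suffices to find a trajectory for the interior kicks whose speeds are bounded uniformly in $q,q'$. For compact $\mathcal M$ this is (7).

*Case (A).* Let $C$ lie in the ball $B(o,r_0)$. For large $r$ put

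$$f(r)=\sum_{j=1}^{n-1}\sup_{B(o,3r)}|\nabla W_j|=o(r).$$

By smoothing a function of $d(o,\cdot)$, choose a cutoff $0\le\beta\le1$ that equals $1$ on $B(o,r)$, is supported in $B(o,3r)$, and has $|\nabla\beta|\le1/r$. Take a compact connected smooth domain whose interior contains $\bar B(o,3r)$. Let $\mathcal N$ be its double, with a metric that agrees with that of $\mathcal M$ on this ball.

Apply (7) on $\mathcal N$ with $U_j=\beta\,(W_j-W_j(o))$, extended by zero. Here $F\le4f(r)$ and $\Omega\le6rf(r)$, and the end points are at most $2r_0$ apart. So $s=o(r)$, uniformly in $q,q'$. The trajectory covers a distance at most $As$. For a fixed large $r$ we have $r_0+As<r$, so it stays in $B(o,r)$ and is a trajectory of the original system.

*Case (B).* Put $a=\min|a_j|$ and $\Lambda=5/a$. Choose $r>0$ such that $|\phi|\le r$ on $C$ and

$$\epsilon_j\,\phi\cdot\nabla_\phi W_j\ge\Lambda|\phi|^2\qquad\text{for }|\phi|\ge r. \tag{11}$$

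Let $\beta=\beta(|\phi|)$ be smooth and non-increasing, equal to $1$ on $[0,2r]$ and to $0$ on $[3r,\infty)$. Let $b$ bound all $|W_j|$ on $\{|\phi|\le3r\}$, and set

$$\tilde W_j=\beta W_j+(1-\beta)\,\epsilon_j\big(\tfrac12\Lambda|\phi|^2+b\big).$$

Then $\tilde W_j$ also satisfies (11), because the extra term $|\phi|\beta'\,(\epsilon_jW_j-\frac12\Lambda|\phi|^2-b)$ is non-negative.

Let $\phi_0,\phi_n$ be the Euclidean components of $q,q'$. Take $z=(\phi_1,\dots,\phi_{n-1})$ and

$$U_j=\tilde W_j(u,\phi_j)-\tfrac12\epsilon_j\Lambda|\phi_j|^2,\qquad Q=\sum_{j=1}^n\frac{|\phi_j-\phi_{j-1}|^2}{2a_j}-\sum_{j=1}^{n-1}\tfrac12\epsilon_j\Lambda|\phi_j|^2.$$

Each $U_j$ is constant for $|\phi_j|\ge3r$. The Hessian of $Q$ is strictly diagonally dominant, hence non-singular. Proposition 3.1 gives a trajectory $u_0,\dots,u_n$ between the $\mathcal N$ components of $q$ and $q'$, for which (5) reads

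$$\frac{\phi_j-\phi_{j-1}}{a_j}-\frac{\phi_{j+1}-\phi_j}{a_{j+1}}=\nabla_\phi\tilde W_j(u_j,\phi_j).$$

These are the equations of motion in the Euclidean factor.

Suppose the largest $|\phi_j|$ exceeded $r$. Then $0<j<n$. The left side would have norm at most $4|\phi_j|/a$, and by (11) the right side would have norm at least $5|\phi_j|/a$. So all $|\phi_j|\le r$, where the kicks are unmodified, and the Euclidean speeds are at most $2r/a$. Finally $Q(z_*)-Q(z)$ is bounded uniformly in $q,q'$, so (6) bounds the speeds in $\mathcal N$. □

**Remark 3.1.** It matters that the kicks are gradients. On the unit sphere take two equal drifts, separated by a kick with the bounded force $e_3\times q$. A trajectory from the north pole acquires angular momentum $|e_3\times q_1|^2$ about the polar axis. It can therefore end at a pole only if $q_1$ is a pole. In that case the kick vanishes and the trajectory ends at the north pole, so the south pole is never reached. This is a discrete form of an example in [15].

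### The minorization proof

**Theorem 3.2.** Let $\Phi$ be reversible and admissible, and let $C\subseteq\mathcal M$ be compact with positive volume. Let $\nu_C$ be the uniform distribution on $C\times\{|p|\le1\}$. For every $R_0$ there is $\delta>0$ such that

$$\mathcal P_{\rm MR}\mathcal P_{\rm MD}\mathcal P_{\rm MR}\big((q,p_0),\cdot\big)\ge\delta\,\nu_C\qquad(q\in C,\ |p_0|\le R_0). \tag{12}$$

*Proof.* Take $R$ from Theorem 3.1. Let $f_q(p)$ be the position component of $\Phi(q,p)$. Let $\Sigma_q$ be the set of $p$ for which $f_q(p)\in C$ and both the initial and final momenta have norm at most $R$. Then $f_q(\Sigma_q)=C$.

By compactness, the absolute Jacobian of $f_q$ is at most some $J<\infty$ for $q\in C$ and $|p|\le R$. As in [7], surjectivity and such an upper bound are all we need. For measurable $g\ge0$ the area formula gives

$$\int_{\Sigma_q}g(f_q(p))\,dp\ge\frac1J\int_Cg\,d\mathrm{Vol}. \tag{13}$$

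Since $H\ge0$, a proposal from $p\in\Sigma_q$ is accepted with probability at least $\mathcal A=\exp(-\max_CV-R^2/2)$. The refreshment density between momenta of norm at most $\max(R,R_0,1)$ is at least some $\kappa>0$. By (13), the left side of (12) dominates $\kappa^2\mathcal AJ^{-1}\,d\mathrm{Vol}\,dp$ on $C\times\{|p|\le1\}$. □

## 4. The drift condition and convergence for compact $\mathcal M$

### Convergence in total variation

The drift estimates follow [1]. On any $\mathcal M$, a Gaussian integral and the bound $xe^{-x}\le1/e$ give

$$\mathcal P_{\rm MR}T=T\cos^2\theta+\tfrac12D\sin^2\theta,\qquad\mathcal P_{\rm MD}H\le H+1/e. \tag{14}$$

**Theorem 4.1.** Let $\mathcal M$ be compact. For every reversible splitting integrator (4) and every $\theta$ with $\sin\theta\ne0$, the kernel $\mathcal P_{\rm HMC}$ satisfies (3) with $L=H$.

Suppose moreover that $\Phi$ consists of $m$ steps of size $h=\tau/m$ of a fixed scheme, whose drifts and kicks are fixed multiples of $h$ and $hV$. At fixed $\tau$, the constants in (3) can then be chosen independently of $m$.

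*Proof.* By (14),

$$\mathcal P_{\rm HMC}H\le H\cos^2\theta+\max V+\tfrac12D+1/e.$$

Theorem 3.2 with $C=\mathcal M$ gives $\mathcal P_{\rm HMC}^2(x,\cdot)\ge\delta\,\nu_{\mathcal M}\mathcal P_{\rm MD}$ on each sublevel set of $H$. So Theorem 2.1 applies.

For the second statement, $A$, $F$, $\Omega$ and the outer kicks are bounded independently of $m$. By (7), so is $R$. All trajectories starting with $|p|\le R$ stay in one compact subset of $T^*\mathcal M$. On this set each of the $O(m)$ factors of $\Phi$ has derivative of norm $1+O(1/m)$, in a fixed metric on $T^*\mathcal M$. Thus $J$ is bounded above, and $\delta$ below, independently of $m$. □

In particular, accurate integration does not prevent the crossing of a finite potential barrier, a concern raised in [1]. The momentum needed stays bounded as $h\to0$, and the refreshment supplies it with probability bounded away from zero.

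### Dependence on the mixing angle

The Doeblin constant in (12), like that in [1], is exponentially small in $1/\theta^2$ as $\theta\to0$. The $L^2$ rate is much better. We prove this by separating off the functions of position, as is customary in hypocoercivity [16]. Let $L^2_0$ be the space of real functions of mean zero in $L^2(\mu)$.

**Theorem 4.2.** Let $\mathcal M$ be compact and $\Phi$ reversible. Take $R$ and $J$ from the proof of Theorem 3.2 with $C=\mathcal M$, and put

$$\varepsilon=\frac{e^{-R^2/2}}{(2\pi)^{D/2}J}\int_{\mathcal M}e^{-V}d\mathrm{Vol},$$

which does not depend on $\theta$. Then for all $t\ge1$

$$\|\mathcal P_{\rm HMC}^t\|_{L^2_0}\le\big(1-\tfrac1{10}\varepsilon\sin^2\theta\big)^{t-1}.$$

*Proof.* Let $\Pi$ be the average over momenta. Then $\mathcal K=\Pi\mathcal P_{\rm MD}\Pi$ is HMC with full refreshment, viewed as a kernel on $\mathcal M$. For $p\in\Sigma_q$ and $(q',p')=\Phi(q,p)$,

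$$e^{-T(p)}\min\big(1,e^{H(q,p)-H(q',p')}\big)\ge e^{-R^2/2-V(q')}.$$

So (13) gives $\mathcal K(q,\cdot)\ge\varepsilon\bar\mu$. The remainder is $1-\varepsilon$ times a Markov kernel preserving $\bar\mu$, and hence $\|\mathcal K\|_{L^2_0}\le1-\varepsilon$.

Put $c=|\cos\theta|$ and $B=\Pi+\sqrt c\,(1-\Pi)$. The operator $\mathcal P_{\rm MR}$ multiplies Hermite polynomials of degree $l$ in $p$ by $\cos^l\theta$. Hence $\mathcal P_{\rm MR}=BYB$ for a contraction $Y$ of $L^2_0$, and on this space

$$\|\mathcal P_{\rm HMC}^t\|\le\|B\mathcal P_{\rm MD}B\|^{t-1}.$$

Consider the quadratic form on pairs

$$\mathcal E(f,g)=\|f\|^2+\|g\|^2-2\langle g,\mathcal P_{\rm MD}f\rangle.$$

It lies between $0$ and $2(\|f\|^2+\|g\|^2)$. Take unit vectors $f,g\in L^2_0$. Write $f_0=\Pi f$ and $f_1=f-f_0$, likewise for $g$, and put $\omega=\|f_1\|^2+\|g_1\|^2$. Since $(f_0,g_0)=(Bf,Bg)-\sqrt c\,(f_1,g_1)$, the bound on $\mathcal K$ gives

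$$\varepsilon(2-\omega)\le\mathcal E(f_0,g_0)\le2\mathcal E(Bf,Bg)+4\omega.$$

As $\varepsilon\le1$, we get $\mathcal E(Bf,Bg)+\omega\ge2\varepsilon/5$. Therefore

$$2-2\langle g,B\mathcal P_{\rm MD}Bf\rangle=\mathcal E(Bf,Bg)+(1-c)\omega\ge\tfrac25(1-c)\varepsilon.$$

The result follows from $1-c\ge\frac12\sin^2\theta$. □

The order $\sin^2\theta$ cannot be improved in general as $\theta\to0$. If $V$ is constant and $\Phi=\sigma_T(\tau)$, then by (14) $T-D/2$ is an eigenfunction with eigenvalue $1-\sin^2\theta$.

### Pseudofermions and the SMD algorithm

Add a field $\chi\in\mathbb R^l$ with action $\frac12\chi\cdot G(q)^{-1}\chi$, where $G$ is smooth and positive definite, and include this action in $H$. Together with the momentum, $\chi$ is refreshed to $\chi\cos\theta+\xi\sin\theta$, where $\xi$ is a centred Gaussian of covariance $G(q)$. It is held fixed during the trajectory. The kicks $W_j(q,\chi)$ are smooth and satisfy

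$$\sum_j\sup_q|\nabla_qW_j(q,\chi)|\le b(1+|\chi|^2)$$

for some $b>0$, and $\Phi$ is reversible for each $\chi$. On a product of copies of $\mathrm{SU}(N)$ with the bi-invariant metric, this is the SMD algorithm of [4, 5].

**Theorem 4.3.** Let $\mathcal M$ be compact. For every such integrator, with no restriction on the step size, the algorithm converges geometrically to a unique stationary distribution. This holds with or without the Metropolis test. With the test, the limit is proportional to $e^{-H}$.

*Proof.* Let $c=|\cos\theta|$, $b'=b/(1-c)$ and $L=|p|+b'|\chi|^2$. With or without the test, $\mathcal P_{\rm MD}L\le|p|+(b'+b)|\chi|^2+b$. Since $c(b'+b)\le b'$ and $G$ is bounded,

$$\mathcal P_{\rm MR}\mathcal P_{\rm MD}L\le c|p|+c^2(b'+b)|\chi|^2+K\le cL+K$$

for some $K$. For $|\chi|\le1$ the constant $R$ can be chosen uniformly by (7), and then $J$ and $\mathcal A$ by compactness. The joint refreshment density of $(p,\chi)$ is bounded below on bounded sets, uniformly in $q$.

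Restrict the first refreshment to outcomes with $|\chi|\le1$ and apply (13) for each such $\chi$. This gives (12) on every sublevel set of $L$, with the uniform distribution on $\mathcal M\times\{|p|\le1\}\times\{|\chi|\le1\}$ on the right. Theorem 2.1 gives (3). □

## 5. Non-compact $\mathcal M$ and radial updates

**Definition 5.1.** A *radial update* is a Markov kernel $\mathcal P_{\rm RM}$ on $\mathcal M$ that preserves $\bar\mu$ and satisfies $\mathcal P_{\rm RM}V\le\gamma V+K$ with $0\le\gamma<1$. It acts on $\mathcal M\times\mathbb R^D$ by leaving the momentum components unchanged.

Updates of this kind were introduced in [1] and developed in [2].

**Theorem 5.1.** Let $\Phi$ be reversible and admissible, let $\sin\theta\ne0$, and let $\mathcal P_{\rm RM}$ be a radial update. Then $\mathcal P=\mathcal P_{\rm RM}\mathcal P_{\rm HMC}$ satisfies (3) with $L=H$.

*Proof.* By (14),

$$\mathcal PH\le\max(\gamma,\cos^2\theta)H+K+\tfrac12D+1/e.$$

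The kernels $\mathcal P_{\rm RM}$ and $\mathcal P_{\rm MR}$ commute, so

$$\mathcal P^2=\mathcal P_{\rm RM}\,(\mathcal P_{\rm MR}\mathcal P_{\rm MD}\mathcal P_{\rm MR})\,\mathcal P_{\rm RM}\mathcal P_{\rm MD}.$$

Suppose $H(x)\le R_L$. By Markov's inequality, the first radial update lands in the compact set $C=\{V\le2(R_L+K)+1\}$ with probability at least $\frac12$. It leaves $|p|\le\sqrt{2R_L}$. Theorem 3.2 gives $\mathcal P^2(x,\cdot)\ge\frac12\delta\,\nu_C\mathcal P_{\rm RM}\mathcal P_{\rm MD}$, and Theorem 2.1 applies. □

Neither $\nu_C$ nor the bounds (14) depend on $\Phi$. The proof therefore also works when the reversible integrator is drawn afresh at each step, independently of the state, and is admissible with positive probability. This includes the setting of [1], since a single leapfrog step is always admissible.

### 5.1 Power potentials and gauge–Higgs models

Let $\mathcal M=\mathcal N\times\mathbb R^k$ with $\mathcal N$ compact, and fix $\lambda>1$. The *dilation step*, which uses the proposal of [1], picks $(u,\lambda^{\pm1}\phi)$ with equal probabilities. It accepts with probability $\min(1,\lambda^{\pm k}e^{-\Delta V})$, so it preserves $\bar\mu$.

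**Corollary 5.1.** Let $V\ge0$ be smooth with compact sublevel sets, and suppose that

$$\phi\cdot\nabla_\phi V\ge\alpha V-b \tag{15}$$

for some $\alpha>0$ and $b\ge0$. Assume either that $\alpha>2$, or that $|\nabla V|=o(|\phi|)$ uniformly in $u$. Then HMC with the dilation step satisfies (3) for every reversible splitting integrator whose kicks are multiples of $V$.

*Proof.* Integrating (15) along rays gives

$$V(u,t\phi)-b/\alpha\ge t^\alpha\big(V(u,\phi)-b/\alpha\big)\qquad(t\ge1).$$

Hence $V$ is at least a positive multiple of $|\phi|^\alpha$ at infinity, and $e^{-V}$ is integrable. Also $V(u,\phi/\lambda)\le\lambda^{-\alpha}V(u,\phi)+b/\alpha$, so the inward proposal is always accepted once $V$ exceeds some $V_*$. Either proposal raises the expectation of $V$ by at most $\lambda^k/e$. Thus

$$\mathcal P_{\rm RM}V\le\tfrac12(1+\lambda^{-\alpha})V+V_*+b/\alpha+\lambda^k/e,$$

and the dilation step is a radial update.

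After deleting trivial factors of $\Phi$ and merging their neighbours, all interior kicks are non-zero multiples of $V$. They satisfy (B) if $\alpha>2$, by (15) and the growth of $V$. Under the other assumption they satisfy (A). Now apply Theorem 5.1. □

A lattice gauge–Higgs action with compact connected gauge group has the form $g\sum_x|\phi_x|^4$ with $g>0$, plus terms of lower degree in $\phi$ whose coefficients depend smoothly on the links. After adding a constant it satisfies the hypotheses with $\alpha=3$. The corollary also covers $V=(1+|\phi|^2)^{\alpha/2}$ on $\mathbb R^k$ for every positive $\alpha\ne2$, since (15) then holds with any smaller positive exponent.

### 5.2 Quadratic potentials

The exponent $2$ has to be excluded, because of a well-known resonance [17]. For $V=1+|\phi|^2$, a leapfrog step of size $1$ maps $(\phi,p)$ to $(p,-\phi)$. Two such steps give $(-\phi,-p)$. With this integrator and the dilation step, the position never leaves a line through the origin, so the chain does not converge to $\mu$ when $k\ge2$. Thus neither (A) nor (B) can be relaxed to allow all forces of linear growth.
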